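# Optimal Global Sequential Testing for Dependent Streams

Claude

*Autonomous unpublished manuscript*

**Abstract.** An auditor who monitors a machine learning system on $k$ bounded data streams can rarely assume that the streams are independent. We determine, up to absolute constants, how quickly the global null that all $k$ means vanish can be rejected when the dependence is arbitrary and unknown. Suppose that some bet on the streams has growth rate $\delta$ and effective sparsity $s$. We show that the minimax expected stopping time at level $\alpha$ is of order
$$\frac1\delta\left[\ln\frac1\alpha+s\ln\left(1+\frac{\sqrt{k\ln(1/\alpha)}}{s}\right)\right]$$
for every number of streams and every sparsity. One test martingale, with no tuning parameters, attains this rate at the price of adding $\ln\ln(1/\delta)$ to $\ln(1/\alpha)$, and this price is necessary. In particular, it rejects any alternative after $\mathcal O\big((\ell+\sqrt{k\ell})/\mathrm{KL}_{\inf}\big)$ rounds on average, where $\ell=\ln(e/\alpha)+\ln\ln(e/\mathrm{KL}_{\inf})$. Guarantees based on universal portfolios are linear in $k$. Our lower bounds use independent coins, so dependence does not change the minimax rate.

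## 1 Introduction

Deployed machine learning systems are increasingly audited while they run, and on many criteria at once. Consider a risk score $f$ that should be unbiased on each of $k$ patient groups. When a patient with features $X_t$ and outcome $Y_t$ arrives, the auditor records the residual $f(X_t)-Y_t$ in every group to which the patient belongs, and zero in the others. The null hypothesis is

$$H_0^{\text{global}}:\ \text{The score is unbiased on every group.}$$

Groups overlap, so the $k$ streams are dependent in a way that the auditor does not know in advance.

Bharti, Pal and Sulam [1] ask which sequential tests of such a null stop quickly under sparse alternatives, dense alternatives, and those in between. They run one bettor per stream and merge the resulting wealth processes. The maximum and the average remain valid under dependence, but they grow no faster than the best single stream. The product pools evidence, but it requires independence, and its stopping time bound has an overhead of order $k\ln k$. One can also bet on all streams jointly with a universal portfolio. This pools evidence and is valid under dependence, but its regret is again linear in $k$.

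This work shows that the right overhead is at most of order $\sqrt{k\ln(1/\alpha)}$, whatever the dependence, and finds its exact order at every sparsity. The reason is that a bettor can make money long before it has learned the best bet. The difficulty is to do so with an unknown covariance, possibly from fewer than $k$ observations, while using only bets that keep the wealth nonnegative. We achieve this with a ridge regression whose penalties are learned by mirror descent, together with a spectral bound that holds for all penalties simultaneously.

## 2 Problem Formulation

At each time $t\ge1$ we observe $Z_t=(Z_{1,t},\dots,Z_{k,t})\in[-1,1]^k$. We test
$$H_0^{\text{global}}:\ \mathbb E[Z_t\mid Z_1,\dots,Z_{t-1}]=0\ \text{ for all } t
\qquad\text{against}\qquad
H_1^{\text{global}}:\ Z_1,Z_2,\ldots\overset{\text{iid}}\sim P,\ \ \mathbb E_P[Z]\ne0 .$$
Neither hypothesis restricts the dependence among the coordinates of $Z_t$. The null contains all i.i.d. sequences with mean zero, and it also allows the distribution to drift.

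We identify a sequential test with the stopping time $\tau$ at which it rejects. The test has level $\alpha$ if $\mathbb P(\tau<\infty)\le\alpha$ under every null distribution. We want $\mathbb E_P[\tau]$ to be small under the alternative.

**Additional Notation.** We write $\mu=\mathbb E_P[Z]$ and $\Sigma=\mathbb E_P[ZZ^\top]$, and set $\Delta_{\mathsf m}=\|\mu\|_\infty$ and $\Delta_{\mathsf s}=\|\mu\|_2^2$. The letters $c,C$ denote positive absolute constants that may change between occurrences.

### 2.1 Related Work

**Merging evidence.** Chugg et al. [2] handle several streams by a Bonferroni correction, and [1] bounds the stopping times of the average and product rules of Vovk and Wang [3]. Dubey and Huo [4] mix products over subsets of streams and obtain the optimal first-order delay as $\alpha\to0$ with $k$ fixed. Pérez-Ortiz and Castro [5] study anytime-valid detection of sparse Gaussian anomalies. The optimality results of [4, 5] concern independent streams with specified null distributions.

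**Multivariate betting.** Universal portfolios [6] and Online Newton Step [7] have regret $\mathcal O(k\ln t)$. Ryu and Wornell [8] use portfolios for inference on bounded vectors. Waudby-Smith et al. [9] show that sublinear portfolio regret gives optimal rejection times as $\alpha\to0$. Closest to our setting, Arnold et al. [10] describe how the best joint bet for a one-sided null exploits the covariance, and they study the cost of learning that bet in simulations. Agrawal et al. [11] prove general lower bounds of order $\ln(1/\alpha)/\mathrm{KL}_{\inf}$ and, extending Farrell [13], $\ln\ln(1/\mathrm{KL}_{\inf})/\mathrm{KL}_{\inf}$. These results do not determine the optimal dependence on $k$.

**Minimax detection.** Rates of the form $s\ln(1+\sqrt k/s)$ are known for fixed-sample detection in the Gaussian sequence model [14, 15] and in Gaussian regression with more observations than variables [16]. Our minimax lower bound uses the second-moment argument of this literature. Our main contribution is the matching upper bound, which needs no knowledge of the noise distribution and no condition on its covariance.

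**Tools.** Mirror descent with the Tsallis entropy originates in the bandit literature [17], and we tune its exponent in the manner of [18]. Reweighting a least-squares problem according to its residuals is familiar from [19]. Our spectral bound uses Maurey's empirical method at several scales, as do the restricted isometry proofs of [20, 21].

## 3 A Primer in Multivariate Betting

A *bet* is a vector $\lambda\in\mathbb R^k$ with $\|\lambda\|_1\le1$. These are exactly the vectors for which $1+\langle\lambda,z\rangle\ge0$ on the whole cube. If each $\lambda_t$ depends only on the past, the wealth
$$W_t=\prod_{j\le t}\big(1+\langle\lambda_j,Z_j\rangle\big)$$
is a nonnegative martingale under the null, with $W_0=1$. So is any convex combination of such processes. Ville's inequality [24] states that such a martingale ever reaches $1/\alpha$ with probability at most $\alpha$.

### 3.1 Measuring the Size of an Alternative

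The growth rate of a bet, and the best possible growth rate, are
$$G_P(\lambda)=\mathbb E_P\ln(1+\langle\lambda,Z\rangle),\qquad \mathrm{KL}_{\inf}(P)=\max_{\|\lambda\|_1\le1}G_P(\lambda).$$
By duality, $\mathrm{KL}_{\inf}(P)$ is the smallest Kullback–Leibler divergence from $P$ to a mean-zero distribution on the cube (see [12]). Every level-$\alpha$ test satisfies $\mathbb E_P[\tau]\ge\ln(1/\alpha)/\mathrm{KL}_{\inf}(P)$ [11, Theorem 3.1]. We use these two facts only to interpret our results.

For $0<\delta\le1$ and $1\le s\le1/\delta$, define
$$\mathcal P(\delta,s)=\big\{P:\ G_P(\lambda)\ge\delta\ \text{ for some }\lambda\text{ with }\|\lambda\|_1^2\le s\delta\big\}.$$
We call $s$ the *effective sparsity*. For example, an alternative with $s\le1/\Delta$ uncorrelated streams of mean $\pm\Delta$ lies in $\mathcal P(s\Delta^2/8,s)$, as shown in Section 5. The definition does not require any entry of $\mu$ or $\lambda$ to vanish. At the upper end it imposes no sparsity at all:
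$$\mathcal P(\delta,1/\delta)=\{P:\mathrm{KL}_{\inf}(P)\ge\delta\}.$$

### 3.2 The Standard Tests for the Global Null

**Bonferroni and average.** These tests satisfy $\mathbb E[\tau]=\mathcal O\big(\Delta_{\mathsf m}^{-2}\ln\frac{k}{\alpha\Delta_{\mathsf m}^2}\big)$ [1, 2]. On $\mathcal P(\delta,s)$ we only have $\Delta_{\mathsf m}^2\ge\delta/s$, so the term $\ln(1/\alpha)/\delta$ is multiplied by $s$.

**Product and balanced.** The validity proof in [1] factorizes an expectation over streams, and the conclusion can fail without independence. If all streams are copies of one sequence of fair signs, the product wealth at time $2$ equals $(3/2)^k$ with probability $1/2$. For $\alpha=0.01$ and $k\ge14$, both tests then have type I error at least $1/2$.

**Learning the best bet.** A regret of $\mathcal O(k\ln t)$ leads to a stopping time bound of order $(\ln\frac1\alpha+k\ln\frac k\delta)/\delta$. Estimating the bet under an $\ell_1$ constraint replaces the overhead by $s\ln(2k)$ (Lemma A.2). Both overheads are at least linear in $k$ when $s\ge k$.

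## 4 Optimal Global Tests via Hedging

All our results are expressed through the function
$$\Psi_s(L)=L+s\ln\Big(1+\frac{\sqrt{kL}}{s}\Big).$$

### 4.1 Hedged Wealth Process

Let $V$ be the sum of $Z_tZ_t^\top$ over one batch of $n$ rounds, and let $S$ be the sum of $Z_t$ over another. Consider the direction
$$w=(V+D_q)^{-1}S,\qquad D_q=\operatorname{diag}\big(1/(mq_i)\big),$$
where $q$ is a probability vector and $m>0$. The matrix $V$ hedges the streams against each other. The penalty $D_q$ controls $\|w\|_1$, and $q$ decides which streams may carry large positions.

No fixed $q$ suits all alternatives, so we learn $q$ on an intermediate batch. We raise the weight of a stream when its residual after hedging has a persistent sign. The residual of stream $i$ has variance roughly proportional to $1/q_i$, as an importance-weighted loss does in a bandit problem. This is why the Tsallis entropy gives a bound with no extra logarithm. Algorithm 1 gives the details. For very sparse alternatives we use a plug-in direction instead (Algorithm 2).

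A *bettor* (Algorithm 3) uses five batches of $n$ rounds. It finds a direction on the first three, sets a stake on the fourth, and bets on the fifth. It is specified by one of the two algorithms, a parameter $h$ for that algorithm, and a target log-wealth $L$.

Divide time into consecutive epochs $j=0,1,2,\dots$ of length $5\cdot2^j$. In epoch $j$, run the $2(j+1)^2$ bettors with $n=2^j$ and $h,L\in\{1,2,4,\dots,2^j\}$. Give each of them initial capital
$$\pi_j=\frac1{2(j+1)^3(j+2)} .$$
A bettor's capital is constant outside its fifth batch. Let $W_t^{\mathsf{hedge}}$ be the total capital of all bettors at time $t$, and let $\phi_t^{\mathsf{hedge}}=\mathbf 1[W_t^{\mathsf{hedge}}\ge1/\alpha]$.

The process does not depend on $\alpha$, $\delta$ or $s$. It requires $\mathcal O(\ln t)$ linear systems of size $2k$ and scalar normalizations per round, and $\mathcal O(\ln t)$ convex quadratic programs per epoch.

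**Theorem 4.1 (Stopping time of $\phi^{\mathsf{hedge}}$).** *For all $k\ge1$ and $\alpha\in(0,1)$, the test $\phi^{\mathsf{hedge}}$ has level $\alpha$. For all $0<\delta\le1$, $1\le s\le1/\delta$ and $P\in\mathcal P(\delta,s)$,*
$$\mathbb E_P[\tau]\le C\,\frac{\Psi_s(\ell)}{\delta},\qquad\text{where }\ \ell=\ell(\alpha,\delta)=\ln\frac e\alpha+\ln\ln\frac e\delta .$$

The proof is in Appendix A.2. Three special cases describe the bound.

**Sparse alternative $s=1$.** Every alternative belongs to $\mathcal P(\Delta_{\mathsf m}^2/8,1)$. Hence $\mathbb E[\tau]=\mathcal O((\ell+\ln k)/\Delta_{\mathsf m}^2)$, and the test is never worse than the Bonferroni guarantee by more than a constant factor.

**Moderate alternative $1<s<\sqrt{k\ell}$.** The overhead is of order $s\ln(1+k\ell/s^2)$. Unlike $s\ln k$, it loses its logarithmic factor as $s$ approaches $\sqrt{k\ell}$.

**Dense alternative $s\ge\sqrt{k\ell}$.** The overhead stops growing, because $\Psi_s(\ell)\le\ell+\sqrt{k\ell}$ for every $s$. Taking $\delta=\mathrm{KL}_{\inf}(P)$ and $s=1/\delta$ gives a bound with no assumption on $P$.

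**Corollary 4.2.** *For every $P$ with $\mu\neq0$, and with $\ell=\ell(\alpha,\mathrm{KL}_{\inf}(P))$, the test $\phi^{\mathsf{hedge}}$ satisfies*
$$\mathbb E_P[\tau]\le C\,\frac{\ell+\sqrt{k\ell}}{\mathrm{KL}_{\inf}(P)} .$$

### 4.2 The Minimax Stopping Time

If $\delta$ and $s$ are known, the iterated logarithm can be removed, and the resulting rate cannot be improved.

**Theorem 4.3 (Minimax stopping time).** *For all $k\ge1$, $\alpha,\delta\in(0,1/16]$ and $1\le s\le1/\delta$,*
$$c\,\frac{\Psi_s(\ln\frac1\alpha)}{\delta}\ \le\ \inf_{\tau\text{ of level }\alpha}\ \sup_{P\in\mathcal P(\delta,s)}\mathbb E_P[\tau]\ \le\ C\,\frac{\Psi_s(\ln\frac1\alpha)}{\delta}.$$
*The lower bound remains true if the level is required only for independent fair signs and the supremum is restricted to independent $\pm1$ streams.*

The proof is in Appendix A.3. In particular, the minimax stopping time over $\{\mathrm{KL}_{\inf}\ge\delta\}$ has order
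$$\frac{\ln(1/\alpha)}\delta+\frac1{\delta^2}\ln\Big(1+\delta\sqrt{k\ln(1/\alpha)}\Big).$$

### 4.3 The Price of Adaptation

A test that does not know $\delta$ must pay the iterated logarithm of Theorem 4.1, including where it multiplies $k$.

**Theorem 4.4 (Necessity of the iterated logarithm).** *Let $k\ge1$, $\alpha,\delta_0\in(0,1/16]$ and $1\le s\le1/\delta_0$. For every level-$\alpha$ test there is $\delta\in[\delta_0^2,\delta_0]$ such that*
$$\sup_{P\in\mathcal P(\delta,s)}\mathbb E_P[\tau]\ge c\,\frac{\Psi_s(\ell(\alpha,\delta))}{\delta}.$$

The proof is in Appendix A.4. Table 1 collects the bounds.

**Table 1.** Order of the bounds on $\delta\,\mathbb E[\tau]$ over $\mathcal P(\delta,s)$ under arbitrary dependence. Here $L=\ln(1/\alpha)$, and logarithms of $1/\delta$ are suppressed.

| Test | Sparse, $s=1$ | General $s$ | Dense, $s=k\ge L$ |
|---|---|---|---|
| Bonferroni | $L+\ln k$ | $s(L+\ln k)$ | $k(L+\ln k)$ |
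| Product, balanced | not valid | not valid | not valid |
| Universal portfolio | $L+k\ln k$ | $L+k\ln k$ | $k\ln k$ |
| Plug-in | $L+\ln k$ | $L+s\ln k$ | $k\ln k$ |
| Hedged, and lower bound | $L+\ln k$ | $L+s\ln(1+\sqrt{kL}/s)$ | $\sqrt{kL}$ |

## 5 Examples

### 5.1 Uncorrelated streams

Suppose, as in [1], that $\gamma$ streams have mean $\pm\Delta$, and assume only that these streams are uncorrelated. Fix a positive integer $s\le\min\{\gamma,1/\Delta\}$. Let $\lambda_i=\mu_i/4$ on $s$ of these streams and $\lambda_i=0$ elsewhere. Since $\ln(1+x)\ge x-x^2$ for $|x|\le1/2$,
$$G_P(\lambda)\ge\frac{s\Delta^2}4-\frac{s\Delta^2+s^2\Delta^4}{16}\ge\frac{s\Delta^2}8,\qquad\|\lambda\|_1^2=\frac{s^2\Delta^2}{16}.$$
Thus $P\in\mathcal P(s\Delta^2/8,s)$, and Theorem 4.1 gives
$$\mathbb E[\tau]=\mathcal O\left(\frac{\ell}{s\Delta^2}+\frac1{\Delta^2}\ln\Big(1+\frac{\sqrt{k\ell}}s\Big)\right).$$

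When $\gamma\le1/\Delta$ we may take $s=\gamma$, and the bound is $\mathcal O((\ell+\sqrt{k\ell})/\Delta_{\mathsf s})$. This matches the term $\ln(1/\alpha)/\Delta_{\mathsf s}$ of the product test and replaces its overhead $k\ln(k/\Delta_{\mathsf s})$ by $\sqrt{k\ell}$.

For larger $\gamma$, no test that is valid under dependence can keep the product's rate. Indeed $\mathrm{KL}_{\inf}(P)\le\Delta_{\mathsf m}$, so at least $\ln(1/\alpha)/\Delta_{\mathsf m}$ rounds are needed on average.

### 5.2 A common factor

Dependence can also help. Let $Z_{i,t}=F_t+\mu_i$, where $F_t=\pm1/2$ is a fair coin and the means $\mu_i=\pm\Delta$ take both signs, with $\Delta\le1/4$. A bet on a single stream grows at rate $\mathcal O(\Delta^2)$. A bet that is long one stream and short another of opposite mean earns $\Delta$ with certainty. Corollary 4.2 therefore gives $\mathbb E[\tau]=\mathcal O((\ell+\sqrt{k\ell})/\Delta)$, compared with the $\Delta^{-2}$ scaling of the Bonferroni bound.

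## 6 Conclusion

We determined the minimax expected stopping time for the global null on $k$ arbitrarily dependent bounded streams, jointly in the number of streams, the level, the signal strength and the sparsity. One betting strategy attains it up to a necessary iterated logarithm.

Our constants are large and unoptimized, and we have not evaluated the test numerically. Optimality is minimax over the classes $\mathcal P(\delta,s)$, so a particular alternative may admit a faster test. The power analysis assumes i.i.d. rounds and uses bets of both signs, so it does not cover one-sided nulls.

## A Proofs

**Setting, Notation, & Definitions.** We write $\Psi=\Psi_s$. This function is increasing and concave with $\Psi(0)=0$, so
$$\Psi(aL)\le a\Psi(L)\qquad\text{for }a\ge1.\tag{1}$$
For the upper bounds, fix $P\in\mathcal P(\delta,s)$, a batch size $n$ that is a power of two, and a target $L\ge1$. Put $N=n\delta$ and $\rho=\sqrt{s\delta}\le1$. Lemma B.1 provides a vector $\lambda$ with
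$$\|\lambda\|_1\le\rho,\qquad\langle\lambda,\mu\rangle=\delta,\qquad\lambda^\top\Sigma\lambda\le\delta.\tag{2}$$
We call a direction $u$ with $\|u\|_1\le1$ *good* if
$$n\langle u,\mu\rangle\ge10^5\big(L+\sqrt{Lv}\big),\qquad\text{where }v=n\,u^\top\Sigma u .$$

### A.1 Analysis of a single bettor

**Lemma A.1 (A good direction suffices).** *Given a good direction, Algorithm 3 multiplies its capital by at least $e^L$ with probability at least $0.97$.*

*Proof.* The statistic $Q$ has mean $v$ and variance at most $v$. With probability at least $0.99$ we have $|Q-v|\le10\sqrt v\le v/2+50$. On this event the stake $\kappa=(4+Q/L)^{-1/2}\le1/2$ satisfies
$$\kappa^2v\le\frac{2Q+100}{4+Q/L}\le27L,\qquad\frac1\kappa\le8\big(1+\sqrt{v/L}\big).$$
By the Chebyshev and Markov inequalities, with probability at least $0.98$ the fifth batch satisfies both $\sum\langle u,Z_t\rangle\ge n\langle u,\mu\rangle-10\sqrt v$ and $\sum\langle u,Z_t\rangle^2\le100v$. Using $\ln(1+x)\ge x-x^2$ for $|x|\le 1/2$, the log-capital then increases by at least
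$$\kappa n\langle u,\mu\rangle-10\kappa\sqrt v-100\kappa^2v\ge12500L-52L-2700L\ge L.\qquad\square$$

**Lemma A.2 (Plug-in direction).** *There is an absolute constant $K_1$ such that the following holds. If $N\ge K_1(L+s\ln(2k))$ and $h$ is the least power of two with $h\ge sN$, then $h\le n$, and Algorithm 2 returns a good direction with probability at least $0.9$.*

*Proof.* We have $1\le sN=\rho^2n\le n$. Hence $h\le n$, and the radius $r=\sqrt{h/n}$ satisfies $\rho\le r\le\min\{1,\sqrt2\rho\}$. By Hoeffding's inequality and a union bound, with probability at least $0.9$ all entries of $\hat\mu-\mu$ and $\hat\Sigma-\Sigma$ are at most $\xi=C\sqrt{\ln(2k)/n}$ in absolute value.

On this event, the empirical objective is within $2r\xi$ of $\langle u,\mu\rangle-\frac12u^\top\Sigma u$ on the feasible set. For large $K_1$ we have $4r\xi\le\delta/4$. Comparing the maximizer $u$ with the feasible point $\lambda$ from (2) gives $\langle u,\mu\rangle-\frac12u^\top\Sigma u\ge\delta/4$. Therefore
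$$n\langle u,\mu\rangle\ge\frac N4+\frac v2\ge\frac N8+\frac{\sqrt{Nv}}2 .$$
Since $N\ge K_1L$, the direction is good when $K_1$ is large. $\square$

The next lemma is the main step. As in Algorithm 1, let $d=2k$, $m=h/n$ and $\varepsilon=1/(2+\ln_+(d/h))$, where $\ln_+=\max\{\ln,0\}$.

**Lemma A.3 (Hedged direction).** *There is an absolute constant $K_2$ such that the following holds. Suppose that $h\ge\max\{1,s/2\}$, that $m\le\min\{\varepsilon,1/L\}$, and that*
$$N\ge K_2\Big[L+Lm\sqrt d+\sqrt{L\min\{d,h\}}+s\ln(1+d/h)\Big].\tag{3}$$
*Then Algorithm 1 returns a good direction with probability at least $0.9$.*

*Proof.* We work with $X=(Z,-Z)\in[-1,1]^d$. Within this proof, $\mu$ and $\Sigma$ denote the first two moments of $X$. Split the bet in (2) into its positive and negative parts, and add equal amounts to a pair of opposite coordinates. This represents it as $\lambda=\rho q^*$ for a probability vector $q^*\in\mathbb R^d$, and (2) still holds.

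For a positive probability vector $q$, write $D=D_q$, $A=(V+D)^{-1}$ and $B=A^{1/2}(n\Sigma)A^{1/2}$. We have
$$AVA\preceq A,\qquad ADA\preceq A,\qquad VAV\preceq V,\qquad x^\top Ax\le x^\top D^{-1}x\le m\ \ \text{for }x\in[-1,1]^d.\tag{4}$$
In particular $\operatorname{tr}B\le nm=h$.

**Step 1: the first batch.** With probability at least $0.98$, the conclusion of Lemma B.3 holds and $\lambda^\top V\lambda\le100N$. Condition on such a batch, and put
$$\beta=1+m\sqrt d,\qquad f=\min\{d,h\}+m^2d\le2d .$$
The eigenvalues of $B$ satisfy $b_r\le C_0+C_0m\ln^3(ed/r)$, and $\sum_{r\le d}\ln^6(ed/r)\le Cd$. Moreover $b_r^2\le2C_0b_r+2(b_r-C_0)_+^2$. Hence, simultaneously for all $q$,
$$\|B\|_{\mathrm{op}}\le C\beta,\qquad\operatorname{tr}B\le C\min\{d,h\},\qquad\|B\|_F^2\le Cf.\tag{5}$$
Condition (3) implies $N\ge\frac12K_2(L\beta+\sqrt{Lf})$.

**Step 2: the regret on the second batch.** Let $x$ lie in the cube and put $g=DAx=x-VAx$. By (4) and the Cauchy–Schwarz inequality,
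$$\sum_iq_ig_i^2=\frac{x^\top ADAx}m\le1,\qquad|g_i|\le1+\sqrt{V_{ii}\;x^\top AVAx}\le1+\sqrt{nm}\le2\sqrt h .$$
It follows that $(hq_i)^\varepsilon|g_i|\le2\sqrt h$: use the second bound if $hq_i\le1$, and otherwise use the first together with $\varepsilon\le1/2$. Therefore $\eta q_i^\varepsilon|g_i|\le\frac12\sqrt{m/\varepsilon}\le\frac12$. This holds for all data, so the updates of Algorithm 1 are well defined. Lemma B.2 gives
$$\sum_{t=1}^n\langle q^*-q_t,g_t\rangle\le R:=\frac{2d^\varepsilon}{\varepsilon\eta}+3\eta\sum_{t=1}^n\sum_iq_{t,i}^{1+\varepsilon}g_{t,i}^2 .$$

Condition on the past at time $t$, and take $q=q_t$. Let $M=TBT^\top$ with $T=D^{1/2}A^{1/2}$. Then $\|T\|_{\mathrm{op}}\le1$, and the conditional mean of $g_{t,i}^2$ is $(DA\Sigma AD)_{ii}=M_{ii}/(hq_i)$. By Hölder's inequality and (5),
$$\sum_iq_i^\varepsilon M_{ii}\le\Big(\sum_i\sqrt{q_i}\,M_{ii}\Big)^{2\varepsilon}(\operatorname{tr}M)^{1-2\varepsilon}\le\|B\|_F^{2\varepsilon}\,h^{1-2\varepsilon}\le Cd^\varepsilon h^{1-2\varepsilon}.$$
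Substituting $\eta=h^\varepsilon/(4\sqrt{\varepsilon n})$ yields
$$\mathbb E R\le C(d/h)^\varepsilon\sqrt{n/\varepsilon}\le C\sqrt{n\ln(1+d/h)} .$$
For the last step, note that $\varepsilon=1/2$ when $h\ge d$. When $h<d$, we have $(d/h)^\varepsilon\le e$ and $1/\varepsilon\le4\ln(1+d/h)$.

Since $\rho^2n=sN$, condition (3) gives $\rho\,\mathbb ER\le N/400$ for large $K_2$. As $R\ge0$, we have $\rho R\le N/4$ with probability at least $0.99$.

**Step 3: the learned weights capture the signal.** Write $A_t=A_{q_t}$. Using $AD=I-AV$ and $D_qq=\mathbf 1/m$,
$$\rho\langle q^*-q_t,g_t\rangle=\langle y_t,X_t\rangle,\qquad\text{where }y_t=\lambda-A_t\zeta\ \text{ and }\ \zeta=V\lambda+\frac\rho m\mathbf 1 .$$
By (4) and $\rho^2/m=sN/h\le2N$,
$$\zeta^\top A_t\zeta\le2\lambda^\top V\lambda+2\rho^2/m\le204N .$$
Consequently $n\,y_t^\top\Sigma y_t\le2N+C\beta\,\zeta^\top A_t\zeta\le C\beta N$.

The vectors $y_t$ are predictable, so $\sum_t\langle y_t,X_t-\mu\rangle$ has mean zero and variance at most $C\beta N$. Since $N\ge K_2\beta/2$, this sum is at least $-N/4$ with probability at least $0.99$. Together with Step 2, this gives $\sum_t\langle y_t,\mu\rangle\le N/2$. Because $n\langle\lambda,\mu\rangle=N$, we conclude that
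$$\frac N2\le\sum_t\zeta^\top A_t\mu\le\Big(204\,nN\sum_t\mu^\top A_t\mu\Big)^{1/2}.$$

The map
$$q\mapsto\mu^\top A_q\mu=\max_y\Big\{2\langle y,\mu\rangle-y^\top Vy-\sum_i\frac{y_i^2}{mq_i}\Big\}$$
is concave, since the expression in braces is jointly concave in $(y,q)$. Hence
$$U:=n^2\mu^\top A_{\bar q}\,\mu\ \ge\ n\sum_t\mu^\top A_t\mu\ \ge\ N/816.\tag{6}$$

**Step 4: the third batch.** Condition on the first two batches, and take $q=\bar q$. The sum $S$ has mean $n\mu$ and covariance at most $n\Sigma$. For $w=AS$, the variable $n\langle w,\mu\rangle$ therefore has mean $U$ and variance at most $\|B\|_{\mathrm{op}}U$. Similarly,
$$\mathbb E[n\,w^\top\Sigma w]\le\|B\|_{\mathrm{op}}U+\|B\|_F^2,\qquad\mathbb E[S^\top AS]\le U+\operatorname{tr}B .$$
By Cauchy–Schwarz and (4), $\|w\|_1^2\le m\,w^\top Dw\le m\,S^\top AS$.

Now apply (5), (6) and the Chebyshev and Markov inequalities. With probability at least $0.97$,
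$$n\langle w,\mu\rangle\ge U/2,\qquad n\,w^\top\Sigma w\le C(\beta U+f),\qquad\|w\|_1^2\le Cm(U+f).$$
Since $Lm\le1$, on this event
$$10^5\Big(L\|w\|_1+\sqrt{Ln\,w^\top\Sigma w}\Big)\le C\sqrt{L(\beta U+f)}\le U/2 .$$
The last inequality holds for large $K_2$, because $U\ge K_2(L\beta+\sqrt{Lf})/1632$. The output satisfies $\langle u,Z\rangle=\langle w,X\rangle/\|w\|_1$, so it is good. The failure probabilities add up to at most $0.07$. $\square$

**Proposition A.4 (One epoch).** *There is an absolute constant $K\ge1$ such that the following holds. If $n\delta\ge K\Psi(L)$, then for one of the two algorithms and some $h\in\{1,2,4,\dots,n\}$, the bettor multiplies its capital by at least $e^L$ with probability at least $3/4$. The choice depends only on $(n,k,\delta,s,L)$.*

*Proof.* By Lemma A.1, it suffices to verify the hypotheses of Lemma A.2 or Lemma A.3. For (3), it is enough to bound each term in the bracket by $C\Psi(L)$, with $C$ independent of $K$. Put $\omega=\sqrt{kL}/s$, and note that $n\ge Ns$.

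*Case $\omega\le1$.* Here $\Psi(L)\ge L+\sqrt{kL}\ln2$. Let $h$ be the largest power of two not exceeding $n/(2L)$. Then $m\le1/(2L)$ and $h\ge Ns/(4L)$. For large $K$ this gives $h\ge s$. It also gives $h\ge d$, because $Ns\ge KkL\ln2$. Thus $\varepsilon=1/2\ge m$. Finally,
$$Lm\sqrt d+\sqrt{Ld}\le C\Psi(L),\qquad s\ln(1+d/h)\le\frac{sd}h\le\frac{8kL}N\le C\Psi(L).$$
So Lemma A.3 applies.

*Case $1<\omega\le k^{1/4}$.* Here $\Psi(L)\ge L+s\ln2$ and $s^2\ge L\sqrt k$. Let $h$ be the largest power of two not exceeding $\max\{s,s^2/(L\omega)\}$. Then $h\ge\max\{1,s/2\}$, and
$$\frac dh\le4\omega^3,\qquad m\le\frac1N\max\Big\{1,\frac s{L\omega}\Big\}.$$
The first bound gives $s\ln(1+d/h)\le C\Psi(L)$ and $1/\varepsilon\le C\ln(1+\omega)$. For large $K$, the second gives
$$Lm\le\frac{\max\{L,s\}}N\le1,\qquad m\le\frac sN\le\frac1{K\ln(1+\omega)}\le\varepsilon .$$
In particular $h\le n$. Finally,
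$$\sqrt{Lh}\le\sqrt{Ls}+s\le C\Psi(L),\qquad Lm\sqrt k\le\frac{\max\{L\sqrt k,\ s^2/\sqrt L\}}N\le\frac{s^2}N\le C\Psi(L).$$
So Lemma A.3 applies again.

*Case $\omega>k^{1/4}$.* Here $\ln(2k)\le5\ln(1+\omega)$, so Lemma A.2 applies. $\square$

### A.2 Proof of Theorem 4.1

**Level-$\alpha$ test.** Every bettor uses predictable bets of $\ell_1$ norm at most $1/2$. The initial capitals sum to $\sum_{j\ge0}\frac1{(j+1)(j+2)}=1$. Thus $W^{\mathsf{hedge}}$ is a nonnegative martingale under the null with initial value one, and Ville's inequality applies.

**Expected stopping time.** Let $L_j=\ln(2/\alpha)+4\ln(j+2)$, so that $\pi_je^{L_j}\ge1/\alpha$. Suppose that
$$2^j\delta\ge2K\Psi(L_j).\tag{7}$$
Let $L$ be the power of two in $[L_j,2L_j)$. By (1), $2^j\delta\ge K\Psi(L)$, and in particular $L\le2^j$. Proposition A.4 then shows that one specific bettor of epoch $j$ reaches capital $1/\alpha$ with probability at least $3/4$. These events are independent across epochs.

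We claim that (7) holds whenever $a:=2^j\delta/\Psi(\ell)$ is at least a large absolute constant $K'$. Put $\omega=\sqrt{k\ell}/s$ and $\ell'=\ell+\ln(1+\omega)$. Since $\Psi(\ell)\le\ell s(1+\omega)$ and $s\le1/\delta$, we have $2^j\le a\ell(1+\omega)/\delta^2$. Hence
$$\ln(j+2)\le\ln\big(2+2\log_2(1/\delta)\big)+\log_2\big(a\ell(1+\omega)\big),$$
which gives $L_j\le C\sqrt a\,\ell'$.

Next, $\ell'\le\Psi(\ell)$ because $s\ge1$, and $\ell'\le\ell(1+\omega)$ because $\ell\ge1$. Therefore
$$\Psi(\ell')\le\Psi(\ell)+s\ln\big(1+\omega\sqrt{1+\omega}\big)\le3\Psi(\ell).$$
By (1), $2K\Psi(L_j)\le CK\sqrt a\,\Psi(\ell)\le a\Psi(\ell)$ once $a\ge K'$. This proves the claim.

Let $j_0$ be the first epoch with $2^{j_0}\delta\ge K'\Psi(\ell)$. Epoch $j$ ends before time $10\cdot2^j$, so
$$\mathbb E_P[\tau]\le\sum_{i\ge0}4^{-i}\cdot10\cdot2^{j_0+i}=20\cdot2^{j_0}\le40K'\,\frac{\Psi(\ell)}\delta.\qquad\square$$

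### A.3 Proof of Theorem 4.3

**Upper bound.** Let $L_j=\ln(2^{j+1}/\alpha)$ for $j\ge0$, and let $n_0$ be the least power of two with $n_0\delta\ge K\Psi(L_0)$. Since $L_j\le2^jL_0$, inequality (1) gives $2^jn_0\delta\ge K\Psi(L_j)$.

In epoch $j$, use batches of size $2^jn_0$ and run only the bettor chosen by Proposition A.4 for the target $L_j$. Give it capital $2^{-j-1}$. Ville's inequality gives level $\alpha$. Each epoch independently reaches $1/\alpha$ with probability at least $3/4$. As in Appendix A.2, $\mathbb E_P[\tau]\le20n_0\le C\Psi(\ln\frac1\alpha)/\delta$.

**Lower bound.** Let $P_0$ be the law of $k$ independent fair signs. Put $\sigma=\min\{k,\lfloor s\rfloor\}$ and $\Delta=4\sqrt{\delta/\sigma}\le1$. For $a\in\{0,\pm1\}^k$ with exactly $\sigma$ nonzero entries, let $P_a$ be the law of independent signs with mean vector $\Delta a$.

The bet $\lambda=\Delta a/8$ satisfies
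$$\|\lambda\|_1^2=\frac{\sigma\delta}4\le\frac14,\qquad\langle\lambda,\mu\rangle=2\delta,\qquad\lambda^\top\Sigma\lambda\le\frac\delta4+4\delta^2\le\delta .$$
Hence $G_{P_a}(\lambda)\ge\delta$ and $P_a\in\mathcal P(\delta,s)$.

Let $\bar P_\delta$ be the law of the whole sequence when $a$ is drawn once, uniformly at random. Let $a'$ be an independent copy of $a$, let $I$ be the size of the intersection of their supports, and put $u=n\Delta^2$. The likelihood ratio of the first $n$ rounds has second moment under $P_0$ equal to
$$\mathbb E\prod_i(1+\Delta^2a_ia_i')^n\le\mathbb E(\cosh u)^I\le\exp\Big(\min\Big\{\sigma u,\ \frac{\sigma^2}k(e^u-1)^2\Big\}\Big).$$
The first term in the minimum uses $I\le\sigma$. The second uses $\cosh u-1\le(e^u-1)^2$ and the comparison $\mathbb Ez^I\le(1+\frac\sigma k(z-1))^\sigma$ of hypergeometric and binomial variables for $z\ge1$ [22, Theorem 4].

Thus, for any $H>0$, the second moment is at most $e^H$ provided that
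$$\sigma u=16n\delta\le\max\big\{H,\ \sigma\ln(1+\sqrt{kH}/\sigma)\big\}.$$
This maximum is at least $\Psi(H)/3$. If $\sigma=\lfloor s\rfloor$, this follows from $s/2\le\sigma\le s$. If $\sigma=k\le H$, it follows from $\Psi(H)\le2H$. If $\sigma=k>H$, it follows from $k\ln(1+\sqrt{H/k})\ge\sqrt{kH}\ln2$ and $\Psi(H)\le2\sqrt{kH}$.

By Cauchy–Schwarz, every event $E$ determined by the first $n$ rounds and by independent randomization satisfies
$$\bar P_\delta(E)^2\le e^HP_0(E)\qquad\text{whenever }n\delta\le\Psi(H)/48.\tag{8}$$
Take $H=\frac12\ln\frac1\alpha$ and $n=\lfloor\Psi(H)/(48\delta)\rfloor$. Then $\bar P_\delta(\tau\le n)\le\alpha^{1/4}\le1/2$. So some $a$ satisfies
$$\mathbb E_{P_a}[\tau]\ge\frac{n+1}2\ge\frac{\Psi(\ln\frac1\alpha)}{192\,\delta}.\qquad\square$$

### A.4 Proof of Theorem 4.4

We combine (8) with the argument over disjoint time windows used for Farrell-type bounds [11, 13]. Let $x=\ln(1/\delta_0)$, and let $x_0$ be a large absolute constant. If $x\le\max\{x_0,1/\alpha\}$, then $\ell(\alpha,\delta_0)\le C\ln(1/\alpha)$, and Theorem 4.3 gives the claim with $\delta=\delta_0$.

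Otherwise, let $J=\lfloor\sqrt x\rfloor$ and $H=\frac12\ln J$. For $0\le j\le J$ define
$$\delta_j=\delta_0(2H)^{-j},\qquad n_j=\lfloor\Psi(H)/(48\delta_j)\rfloor .$$
For large $x_0$ we have $H\ge1$, $\delta_j\in[\delta_0^2,\delta_0]$ and $\ell(\alpha,\delta_j)\le CH$.

Suppose that $\bar P_{\delta_j}(\tau\le n_j)\ge1/2$ for every $1\le j\le J$. By (1), $n_{j-1}\delta_j\le\Psi(1/2)/48$. So (8) gives
$$\bar P_{\delta_j}(\tau\le n_{j-1})\le(\alpha\sqrt e)^{1/2}<1/3 .$$
The event $\{n_{j-1}<\tau\le n_j\}$ therefore has probability at least $1/6$ under $\bar P_{\delta_j}$. By (8), it has probability at least $e^{-H}/36$ under $P_0$. These $J$ events are disjoint, so $\sqrt J/36\le1$, which is false for large $x_0$.

Hence $\bar P_{\delta_j}(\tau>n_j)>1/2$ for some $j$. For this $j$, some $P\in\mathcal P(\delta_j,s)$ satisfies
$$\mathbb E_P[\tau]\ge\frac{\Psi(H)}{96\,\delta_j}\ge c\,\frac{\Psi(\ell(\alpha,\delta_j))}{\delta_j}.\qquad\square$$

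## B Useful Lemmas and Inequalities

**Lemma B.1 (From growth to moments).** *If $P\in\mathcal P(\delta,s)$, some $\lambda$ satisfies (2).*

*Proof.* Let $\lambda^\circ$ be a bet as in the definition of $\mathcal P(\delta,s)$. Put $a=\langle\lambda^\circ,\mu\rangle$ and $b=\lambda^{\circ\top}\Sigma\lambda^\circ$. Since $\ln(1+x)\le x-x^2/4$ on $[-1,1]$, we have $a\ge\delta+b/4$. Hence $a\ge\delta$ and $a^2\ge\delta b$. Take $\lambda=(\delta/a)\lambda^\circ$. $\square$

The next lemma is the standard mirror descent bound, proved here for rewards of either sign.

**Lemma B.2 (Tsallis regret).** *Let $0<\varepsilon\le1/2$, let $q_1$ be uniform on $d$ points, and update $q_t$ as in Algorithm 1. If $\eta q_{t,i}^\varepsilon|g_{t,i}|\le1/2$ for all $t,i$, then every probability vector $q^*$ satisfies*
$$\sum_t\langle q^*-q_t,g_t\rangle\le\frac{2d^\varepsilon}{\varepsilon\eta}+3\eta\sum_t\sum_iq_{t,i}^{1+\varepsilon}g_{t,i}^2 .$$

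*Proof.* Let $\mathcal D$ be the Bregman divergence of $\Phi(q)=-\sum_iq_i^{1-\varepsilon}/(\varepsilon(1-\varepsilon))$. Define
$$\tilde q_i=q_{t,i}\big(1-\varepsilon\eta q_{t,i}^\varepsilon g_{t,i}\big)^{-1/\varepsilon},$$
so that $\nabla\Phi(\tilde q)=\nabla\Phi(q_t)+\eta g_t$. The three-point identity gives
$$\eta\langle q^*-q_t,g_t\rangle=\mathcal D(q^*,q_t)-\mathcal D(q^*,\tilde q)+\mathcal D(q_t,\tilde q).$$
The vector $\nabla\Phi(q_{t+1})-\nabla\Phi(\tilde q)$ is a multiple of $\mathbf 1$. The same identity therefore gives $\mathcal D(q^*,\tilde q)\ge\mathcal D(q^*,q_{t+1})$.

The derivative of $u\mapsto(1-\varepsilon u)^{-1/\varepsilon}$ lies in $[0,3]$ for $|u|\le1/2$. Hence
$$\mathcal D(q_t,\tilde q)\le\mathcal D(q_t,\tilde q)+\mathcal D(\tilde q,q_t)=\eta\langle\tilde q-q_t,g_t\rangle\le3\eta^2\sum_iq_{t,i}^{1+\varepsilon}g_{t,i}^2 .$$
Sum over $t$ and use $\mathcal D(q^*,q_1)=\Phi(q^*)-\Phi(q_1)\le2d^\varepsilon/\varepsilon$. $\square$

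The last lemma allows the penalties to depend on the sample used to estimate $\Sigma$. It holds for every $n$, and its logarithm involves only the ratio $d/r$. Both features are needed for the exact rate.

**Lemma B.3 (Uniform spectral bound).** *Let $X_1,\dots,X_n$ be i.i.d. in $[-1,1]^d$, and put $V=\sum_jX_jX_j^\top$ and $\bar V=\mathbb EV$. There is an absolute constant $C_0$ such that the following holds with probability at least $0.99$. For all $m>0$, all positive probability vectors $q$ and all $r\le d$, the $r$-th largest eigenvalue $b_r$ of*
$$A^{1/2}\bar VA^{1/2},\qquad A=\big(V+\operatorname{diag}(1/(mq_i))\big)^{-1},$$
*satisfies $b_r\le C_0+C_0\,m\ln^3(ed/r)$.*

*Proof.* By monotonicity of $b_r$, it suffices to treat $r$ that are powers of two. For such $r$, put $\iota=1+\log_2(d/r)$ and $\theta=C_1\iota^3$. The values of $\iota$ are at least one and are spaced by one. We use a small absolute constant $c_0$ and a large one $C_1\ge1$, chosen in that order. Let $\Lambda(x)=x^\top\bar V^+x$, where $\bar V^+$ is the pseudoinverse. Then $n\mathbb E\Lambda(X)\le d$, and $X$ lies in the range of $\bar V$ almost surely.

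Define
$$\mathcal Y_r=\{y:\ y^\top\bar Vy\le r,\ \|y\|_1^2\le r/\theta\},\qquad F_r(y)=n\,\mathbb E\min\{\langle y,X\rangle^2,\ 1/\theta,\ \Lambda(X)\}.$$
We will show that, with probability at least $0.99$,
$$F_r(y)\le129\,y^\top Vy+r/8\qquad\text{for all such }r\text{ and all }y\in\mathcal Y_r.\tag{9}$$

**Step 1: (9) implies the lemma.** Suppose that $b_r>2000+m\theta$ for some $m$ and $q$. Then there is an $r$-dimensional subspace on which
$$y^\top\bar Vy\ \ge\ 2000\,y^\top Vy+\theta\sum_i\frac{y_i^2}{q_i}\ \ge\ 2000\,y^\top Vy+\theta\|y\|_1^2 .$$
Choose a basis matrix $Y$ of this subspace with $Y^\top\bar VY=I_r$. For every $a\in\{\pm1\}^r$, the vector $y=Ya$ lies in $\mathcal Y_r$ and satisfies $y^\top Vy\le r/2000$.

For $x$ in the cube and in the range of $\bar V$, put
$$\sigma^2(x)=\|Y^\top x\|_2^2=\max_{\|z\|_2=1}\langle Yz,x\rangle^2\le\min\{1/\theta,\Lambda(x)\}.$$
Note that $n\mathbb E\sigma^2(X)=r$. For uniformly random $a$, the variable $T=\langle Ya,x\rangle$ has $\mathbb ET^2=\sigma^2$ and $\mathbb ET^4\le3\sigma^4$. When $\sigma>0$ we have $\min\{T^2,\sigma^2\}\ge T^2-T^4/(4\sigma^2)$. So $\mathbb E\min\{T^2,\sigma^2\}\ge\sigma^2/4$ in all cases.

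Averaging over $x$ shows that $F_r(Ya)\ge r/4$ for some $a$. This contradicts (9), since $129/2000+1/8<1/4$.

**Step 2: small values.** Put $z_0=c_0r/(d\iota^4)$ and $\varphi(a)=\min\{a^2,z_0\}$. Let $\mathcal S$ be the set of numbers $2^iz_0\le1/\theta$ with $i\ge0$ an integer, so that $|\mathcal S|\le C\iota$. Then
$$F_r(y)\le n\mathbb E\varphi(\langle y,X\rangle)+\sum_{z\in\mathcal S}z\,p_z(y),\qquad p_z(y):=n\,\mathbb P\big(\langle y,X\rangle^2\ge z,\ \Lambda(X)\ge z\big).\tag{10}$$
The function $\varphi$ is $2\sqrt{z_0}$-Lipschitz. Let $\epsilon_j$ be independent fair signs. Symmetrization and the contraction inequality [23, Theorem 4.12] give
$$\mathbb E\sup_{y^\top\bar Vy\le r}\Big[n\mathbb E\varphi(\langle y,X\rangle)-\sum_j\varphi(\langle y,X_j\rangle)\Big]\le4\sqrt{z_0}\ \mathbb E\sup_{y^\top\bar Vy\le r}\Big\langle y,\sum_j\epsilon_jX_j\Big\rangle\le4\sqrt{z_0rd}=\frac{4\sqrt{c_0}\,r}{\iota^2}.$$
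The supremum on the left is nonnegative, and $\sum_r\iota^{-2}<2$. For small $c_0$, Markov's inequality therefore shows that, with probability at least $0.995$,
$$n\mathbb E\varphi(\langle y,X\rangle)\le y^\top Vy+r/32\qquad\text{for all }r\text{ and all }y\in\mathcal Y_r.\tag{11}$$

**Step 3: large values.** Put $R^2=r/\theta$ and $\kappa=c_0r/d\le1/2$. For $z\in\mathcal S$, let
$$J_z=\lceil32R^2\ln(2/\kappa)/z\rceil\ge r .$$
Let $\mathcal N_z$ be the set of averages of $J_z$ points from $\{0,\pm Re_1,\dots,\pm Re_d\}$. Then $|\mathcal N_z|\le\binom{2d+J_z}{J_z}\le(e(1+2d/r))^{J_z}$. So the number $t_z=\ln(|\mathcal S||\mathcal N_z|)+10\iota$ satisfies
$$z\,t_z\le C\iota^2r/\theta,$$
where $C$ depends on $c_0$ but not on $C_1$.

For $\tilde y\in\mathcal N_z$, let $E(\tilde y)=\{x:|\langle\tilde y,x\rangle|\ge\sqrt z/2,\ \Lambda(x)\ge z\}$. Write $\#E$ for the number of indices $j$ with $X_j\in E$. Any fixed set $E$ satisfies $\mathbb E\exp(n\mathbb P(X\in E)/2-\#E)\le1$. By a union bound, with probability at least $1-\sum_re^{-10\iota}\ge0.999$,
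$$n\mathbb P(X\in E(\tilde y))\le2\,\#E(\tilde y)+2t_z\qquad\text{for all }r,\ z\in\mathcal S\text{ and }\tilde y\in\mathcal N_z.\tag{12}$$
With probability at least $0.999$ we also have $\sum_j\Lambda(X_j)\le1000d$. Fix a sample for which these two events and (11) hold.

Let $y\in\mathcal Y_r$. Since $\|y\|_1\le R$, some distribution on $\{0,\pm Re_i\}$ has mean $y$. Let $\tilde y$ be the average of $J_z$ independent draws from it. By Hoeffding's inequality, each fixed $x$ in the cube satisfies
$$\mathbb P\big(|\langle\tilde y-y,x\rangle|\ge\sqrt z/4\big)\le2\exp\big(-J_zz/(32R^2)\big)\le\kappa .$$
Averaging (12) over $\tilde y$ therefore gives
$$\tfrac12p_z(y)\le2\,\#\{j:\langle y,X_j\rangle^2\ge z/16\}+2\kappa\,\#\{j:\Lambda(X_j)\ge z\}+2t_z .$$
Multiply by $2z$ and sum over $\mathcal S$, using $\sum_{z\in\mathcal S}z\mathbf 1[z\le a]\le2a$ for $a\ge0$. This yields
$$\sum_{z\in\mathcal S}z\,p_z(y)\le128\,y^\top Vy+8000\,c_0r+C\iota^3r/\theta .$$
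For small $c_0$ and large $C_1$, the last two terms total at most $r/16$. Together with (10) and (11), this proves (9). $\square$

## C Algorithms

**Algorithm 1: Hedged direction.** *Input:* three batches of $n$ rounds, and $1\le h\le n$.

1. Replace each observation $Z$ by $X=(Z,-Z)$. Set
$$d=2k,\qquad m=\frac hn,\qquad\varepsilon=\frac1{2+\ln_+(d/h)},\qquad\eta=\frac{h^\varepsilon}{4\sqrt{\varepsilon n}} .$$
If $m>\varepsilon$, return $u=0$.
2. Let $V=\sum XX^\top$ over the first batch. Define $D_q=\operatorname{diag}(1/(mq_i))$ and $A_q=(V+D_q)^{-1}$.
3. Set $q_1=(1/d,\dots,1/d)$. For the observations $X_1,\dots,X_n$ of the second batch, compute
$$g_t=D_{q_t}A_{q_t}X_t,\qquad q_{t+1,i}=\big(q_{t,i}^{-\varepsilon}-\varepsilon\eta\,g_{t,i}+\nu_t\big)^{-1/\varepsilon}.$$
Here $\nu_t$ is the unique number for which all the bases are positive and $\sum_iq_{t+1,i}=1$.
4. Let $\bar q=\frac1n\sum_{t\le n}q_t$, let $S=\sum X$ over the third batch, and put $w=A_{\bar q}S$.
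5. Return $u\in\mathbb R^k$ with $u_i=(w_i-w_{k+i})/\|w\|_1$, or $u=0$ if $w=0$.

**Algorithm 2: Plug-in direction.** *Input:* three batches of $n$ rounds, and $1\le h\le n$.

1. Let $\hat\mu$ and $\hat\Sigma$ be the averages of $Z$ and $ZZ^\top$ over the first batch.
2. Return the maximizer of $\langle u,\hat\mu\rangle-\frac12u^\top\hat\Sigma u$ over $\|u\|_1\le\sqrt{h/n}$ that has the smallest Euclidean norm.

**Algorithm 3: One bettor.** *Input:* five consecutive batches of $n$ rounds, a choice of Algorithm 1 or 2, and parameters $h$ and $L$.

1. Compute the direction $u$ from the first three batches.
2. Let $Q=\sum\langle u,Z_t\rangle^2$ over the fourth batch, and set $\kappa=(4+Q/L)^{-1/2}$.
3. In each round of the fifth batch, multiply the capital by $1+\kappa\langle u,Z_t\rangle$.
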